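\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[titletoc,title]{appendix}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RSS}{\mathrm{RSS}}
\DeclareMathOperator{\dist}{dist}

\title{A tight upper bound for the length of exact selective confidence intervals when the variance is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{KL24} bounded the length of the confidence intervals obtained by data carving from Gaussian data with known variance. We prove a tight bound of the same form for intervals whose conditional coverage is exact when the variance is unknown. It holds in finite samples, in linear models with any spherically symmetric error density, and for arbitrary selection rules, provided that two residual degrees of freedom are held out. For selection with a randomized response, no such bound is possible. For known variance, we also show that the uniformly most accurate unbiased interval is never longer than the sample-splitting interval at confidence levels of $68.3\%$ or more, although it can be longer at low levels.
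\end{abstract}

\section{Introduction}\label{sec_intro}

When the parameter of interest is chosen after looking at the data, a confidence interval can be made valid by conditioning on that choice \citep{Lee16,FST17}. Conditioning can be expensive: the intervals of \citet{Lee16} typically have infinite expected length \citep{KL21}. Two remedies are to withhold part of the sample from the selection step, which leads to data carving \citep{FST17}, and to add noise before selecting \citep{TT18}.

\citet{KL24} explained why these remedies work. Let $Z\sim N(\mu,\sigma^2)$ and $R\sim N(0,\tau^2)$ be independent, and let $T$ be a finite union of intervals. Inverting the distribution function of $Z$ given $Z+R\in T$ at two fixed levels gives an interval for $\mu$ with conditional coverage $\alpha_2-\alpha_1$. Their main theorem states that its length is less than
\begin{equation}\label{eq_KL}
\sigma\left(\Phi^{-1}(\alpha_2)-\Phi^{-1}(\alpha_1)\right)\sqrt{1+\sigma^2/\tau^2},
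\end{equation}
and that this bound is tight. The construction needs $\sigma^2$. If an estimate is plugged in, the bound persists but, as these authors point out, the coverage guarantee does not.

We remove the assumption of a known variance without giving up exact coverage. We consider the confidence set obtained by inverting the selective $t$-tests of \citet{FST17} after data carving in a linear model. We show that this set is always an interval, and that its length obeys the Student analogue of \eqref{eq_KL}. The selection event may be any Borel set, the errors need only have a spherically symmetric density, and the bound is tight. For a randomized response the conclusion is the opposite: with unknown variance, every interval with a bound of this kind has infimal conditional coverage zero. Finally, for known variance, we extend \eqref{eq_KL} to the uniformly most accurate unbiased interval at all customary confidence levels.

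The closest later work that we know is \citet[Proposition~2]{RY23}, who extend \eqref{eq_KL} to Gaussian randomization with a general covariance matrix. \citet{PFT24} compare a related exact pivot with data splitting. Both comparisons treat the variance as known. Selective inference with unknown variance is developed by \citet{FST17} and \citet{TLT18}, and unbiased conditional intervals for two-stage trials are constructed by \citet{Li26}; see \citet{NPW26} for a review. \citet{FST17} show that carved tests are more powerful than split tests. Such comparisons control expected lengths \citep{Pra61}, but not the length in a given sample. We know of no earlier bound on the realized length of either of the two intervals studied here.

Section~\ref{sec_overview} previews the main bound for a normal mean, and Section~\ref{sec_core} states the general results. Section~\ref{sec_selective} draws the consequences for carving and for randomization. Two examples follow in Section~\ref{sec_examples}, and open points are listed in Section~\ref{sec_discussion}. The appendices contain the proofs.

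\section{Overview and Motivation}\label{sec_overview}

Let $Z_1,\dots,Z_n$ be i.i.d.\ $N(\mu,\sigma^2)$ with $n\ge4$. Suppose that an interval for $\mu$ is reported only if the mean $\bar Z_{\delta n}$ of the first $\delta n$ observations falls in a given set, where $0<\delta<1$. If $\sigma$ is known, \eqref{eq_KL} shows that the equal-tailed $95\%$ interval with conditional coverage is shorter than
\[
2\,\Phi^{-1}(0.975)\,\frac{\sigma}{\sqrt{(1-\delta)n}}.
\]

If $\sigma$ is unknown, it can be eliminated from a test of the value $\mu$ by conditioning also on $\sum_i(Z_i-\mu)^2$. This variable changes with $\mu$. Each candidate value is therefore judged against a distribution on a different slice of the sample space, and there is no single one-parameter family to which the argument for \eqref{eq_KL} could be applied. It is not even obvious that the accepted values form an interval.

They do, and in every sample the length of that interval is at most
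\begin{equation}\label{eq_preview}
2\,t_{n-2}(0.975)\,\frac{\hat\sigma}{\sqrt{(1-\delta)n}}\,\sqrt{\frac{n-1}{n-2}}.
\end{equation}
Here $\hat\sigma^2$ is the usual sample variance and $t_\nu(\alpha)$ is the $\alpha$-quantile of Student's distribution with $\nu$ degrees of freedom. The constant cannot be lowered. For $n=100$, \eqref{eq_preview} exceeds the plug-in version of the known-variance bound by less than $2\%$, and the conditional coverage is exactly $95\%$ for all $\mu$ and $\sigma$.

\section{Main technical results}\label{sec_core}

Consider the linear model
\[
Y=\begin{pmatrix}Y_1\\Y_2\end{pmatrix}
=\begin{pmatrix}X_1\\X_2\end{pmatrix}\beta+\varepsilon=X\beta+\varepsilon,
\qquad Y_1\in\mathbb R^k,\quad Y_2\in\mathbb R^{n-k},\quad\beta\in\mathbb R^p,
\]
where $X_2$ has rank $p$. The error has a density of the form $\psi(\|\cdot\|^2)$ with unknown $\psi$. The leading case is $\varepsilon\sim N(0,\sigma^2I_n)$ with unknown $\sigma$. Inference is conditional on $\{Y_1\in T\}$, where $T\subseteq\mathbb R^k$ is a Borel set and the event has positive probability. The target is $\mu=\beta_1$; any nonzero linear contrast takes this form after a reparametrization. Put
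\[
G=X_2'X_2,\qquad\omega^2=(G^{-1})_{11},\qquad\nu=n-k-p,\qquad\kappa=\nu/2-1.
\]
We write $x_+^\kappa$ for $x^\kappa$ if $x>0$ and for $0$ otherwise, also when $\kappa\le0$.

For $z\in\mathbb R^p$ and $q\in\mathbb R$, let
\begin{equation}\label{eq_H}
H(z,q)=\int_T\Bigl(q-\|v\|^2-(z-X_1'v)'G^{-1}(z-X_1'v)\Bigr)_+^\kappa\,dv.
\end{equation}
Call $y\in\mathbb R^n$ \emph{regular} if $y_1\in T$ and $H(X'y,\|y\|^2)>0$. For such $y$, and with $e_1$ the first unit vector, define
\begin{equation}\label{eq_F}
F_\mu(y)=\frac{\int_{-\infty}^0H(X'y+\xi e_1,\ \|y\|^2+2\mu\xi)\,d\xi}
{\int_{-\infty}^\infty H(X'y+\xi e_1,\ \|y\|^2+2\mu\xi)\,d\xi}.
\end{equation}
This is the pivot of the one-sided selective $t$-tests of \citet[Section~4]{FST17}. It is the distribution function of $(X'Y)_1$ at its observed value, given the selection event, the other components of $X'Y$, and $\|Y\|^2-2\mu(X'Y)_1$.

\begin{proposition}\label{prop_valid}
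Let $\nu\ge2$. Given $Y_1\in T$, the vector $Y$ is regular almost surely and $F_{\beta_1}(Y)$ is uniform on $(0,1)$. For every regular $y$, the map $\mu\mapsto F_\mu(y)$ is continuous and decreases strictly from $1$ to $0$.
\end{proposition}

For Gaussian errors the uniformity is due to \citet{FST17}. It carries over to spherical errors for the same reason as for the ordinary $t$-test. By the monotonicity, the equation $F_{\mu_\alpha(y)}(y)=1-\alpha$ defines a unique $\mu_\alpha(y)$, and
\[
\mathbb P\bigl(\mu\in[\mu_{\alpha_1}(Y),\mu_{\alpha_2}(Y)]\mid Y_1\in T\bigr)=\alpha_2-\alpha_1
\]
for all $\beta$, all $\psi$ and all $0<\alpha_1<\alpha_2<1$.

Let $\RSS$ and $\RSS_2$ be the residual sums of squares from regressing $y$ on $X$ and $y_2$ on $X_2$, respectively. The scale in our bound is
\begin{equation}\label{eq_S}
S_T^2=\inf_{b\in\mathbb R^p}\left\{\|y-Xb\|^2-\dist(X_1b,T)^2\right\}.
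\end{equation}
Since $0\le\dist(X_1b,T)\le\|y_1-X_1b\|$, we have $\RSS_2\le S_T^2\le\RSS$.

\begin{theorem}\label{th_core}
Let $\nu\ge2$ and let $y$ be regular. For every $\alpha\in(0,1)$,
\begin{equation}\label{eq_half}
|\mu_\alpha(y)-\mu_{1/2}(y)|\le|t_\nu(\alpha)|\,\omega\,\frac{S_T}{\sqrt\nu}.
\end{equation}
Hence, if $0<\alpha_1<\alpha_2<1$ and $\alpha_1\le1/2\le\alpha_2$, then
\begin{equation}\label{eq_main}
\mu_{\alpha_2}(y)-\mu_{\alpha_1}(y)
\ \le\ \bigl(t_\nu(\alpha_2)-t_\nu(\alpha_1)\bigr)\,\omega\,\frac{S_T}{\sqrt\nu}
\ \le\ \bigl(t_\nu(\alpha_2)-t_\nu(\alpha_1)\bigr)\,\omega\sqrt{\frac{\RSS}{\nu}}.
\end{equation}
These bounds are tight for every design, in the following senses.
\begin{enumerate}
\item[(a)] Fix $y$ with $\RSS_2>0$, and let $T$ be a ball around $y_1$ whose radius tends to zero. Then the ratio of the length to the first bound tends to one.
\item[(b)] Fix a bounded $T$, fix $y_1\in T$ and $X_2'y_2$, and let $\|y_2\|\to\infty$. Then the ratio of the length to either bound tends to one.
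\end{enumerate}
\end{theorem}

The condition $\alpha_1\le1/2\le\alpha_2$ holds for every equal-tailed interval, and whenever the coverage is at least $1/2$. The second bound does not involve $T$. It is the length of the sample-splitting $t$-interval computed from $Y_2$, with $\RSS_2$ replaced by $\RSS$. Some replacement is unavoidable: for $T=\mathbb R^k$ our interval is the ordinary $t$-interval, whose length is proportional to $\sqrt{\RSS}$, while $\RSS_2/\RSS$ can be arbitrarily small.

For the second result, let $\varepsilon\sim N(0,\sigma^2I_n)$ with $\sigma$ known. No condition on $\nu$ is needed. Given $Y_1\in T$ and the last $p-1$ components of $X'Y$, the first component follows a one-parameter exponential family in $\mu$. Let $\hat\mu(y)$ be the parameter under which its observed value is the median. Let $I_\gamma(y)$ be the uniformly most accurate unbiased interval with coverage $\gamma$ in this family \citep[Section~5.5]{LR05}.

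\begin{theorem}\label{th_unbiased}
Let $c=\Phi^{-1}((1+\gamma)/2)$ and assume that $c\ge1$, which holds if $\gamma\ge0.683$. Then, for every $y$ with $y_1\in T$,
\[
I_\gamma(y)\subseteq[\hat\mu(y)-c\sigma\omega,\ \hat\mu(y)+c\sigma\omega].
\]
In particular, the length of $I_\gamma(y)$ is at most the sample-splitting length $2c\sigma\omega$. It converges to that value if $T$ is a ball around $y_1$ whose radius tends to zero.
\end{theorem}

The setting of \eqref{eq_KL} is the case $n=2$, $k=p=1$ with unit error variance and
\[
Y_1=\frac{Z+R}{\sqrt{\sigma^2+\tau^2}},\qquad
Y_2=\frac{Z-\sigma^2R/\tau^2}{\sigma\sqrt{1+\sigma^2/\tau^2}}.
\]
There $X'Y=Z/\sigma^2$ and $\omega=\sigma\sqrt{1+\sigma^2/\tau^2}$, so Theorem~\ref{th_unbiased} gives the equal-tailed value of \eqref{eq_KL}. \citet{KL24} mention unbiased intervals as one choice of $(\alpha_1,\alpha_2)$. However, the tail probabilities of the unbiased test vary with the value being tested, so their theorem does not give this bound. Indeed the bound is false at low levels, by the last part of the next result.

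\begin{proposition}\label{prop_limits}
The restrictions in the two theorems cannot be dropped.
\begin{enumerate}
\item[(a)] For $\nu=1$, the length of an equal-tailed interval can exceed both bounds in \eqref{eq_main}.
\item[(b)] For each $\nu\ge24$, the same can happen for some $1/2<\alpha_1<\alpha_2<1$.
\item[(c)] There are arbitrarily small $\gamma$ for which the length of $I_\gamma(y)$ can exceed $1.36\cdot2c\sigma\omega$.
\end{enumerate}
\end{proposition}

\section{Application to selective inference}\label{sec_selective}

\subsection{Data carving}\label{sec_carving}

Suppose that the first $n_1$ observations are used for selection. Let the rule depend on their responses only through the projection onto a $k$-dimensional subspace of $\mathbb R^{n_1}$ that contains the columns of the first-stage design. For an arbitrary rule one can take $k=n_1$.

Rotate the first $n_1$ coordinates so that the first $k$ axes span this subspace. The error law is unchanged, and the other $n_1-k$ coordinates join $Y_2$ with zero rows in the design. Thus $\omega$ is the same as for sample splitting. With $\hat\sigma^2=\RSS/(n-p)$, Theorem~\ref{th_core} gives
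\begin{equation}\label{eq_carving}
\mu_{\alpha_2}(y)-\mu_{\alpha_1}(y)\le
\hat\sigma\omega\bigl(t_\nu(\alpha_2)-t_\nu(\alpha_1)\bigr)\sqrt{1+k/\nu}.
\end{equation}
Apart from the passage to Student quantiles, the worst-case cost of not knowing $\sigma$ is therefore the factor $\sqrt{1+k/\nu}$.

Conditioning on a very unlikely event can inflate $\hat\sigma$. For convex selection regions, $S_T$ is protected against this.

\begin{proposition}\label{prop_convex}
If $\varepsilon\sim N(0,\sigma^2I_n)$ and $T$ is convex, then $\mathbb E(S_T^2\mid Y_1\in T)\le(n+k)\sigma^2$ for every $\beta$.
\end{proposition}

\subsection{Selection with a randomized response}\label{sec_randomized}

With known variance, carving and Gaussian randomization lead to the same conditional distribution, and Theorem~\ref{th_unbiased} covers both. With unknown variance the two methods differ.

\begin{proposition}\label{prop_randomized}
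Let $Z_1,\dots,Z_n$ be i.i.d.\ $N(\mu,\sigma^2)$ with $n\ge2$ and sample variance $\hat\sigma^2$. Let $R\sim N(0,\tau^2)$ be independent of them, with $\tau>0$ fixed, and let $E=\{\bar Z_n+R<0\}$. Let $I$ be an interval computed from $Z_1,\dots,Z_n$ whose length is at most $\ell(\hat\sigma)$, for some finite measurable function $\ell$. Then, for every nonempty open set $\Sigma\subseteq(0,\infty)$,
\[
\inf_{\mu\in\mathbb R,\ \sigma\in\Sigma}\mathbb P_{\mu,\sigma}(\mu\in I\mid E)=0.
\]
\end{proposition}

This applies in particular to the interval obtained by plugging $\hat\sigma$ into the known-variance construction. The infimum is approached along parameters under which $E$ is rare. There the selection bias is large and depends on $\sigma^2/\tau^2$. Under carving, the corresponding ratio is fixed by the design.

\section{Examples}\label{sec_examples}

\subsection{Sequential testing with data carving}

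In the setting of Section~\ref{sec_overview} we have $k=p=1$, $\nu=n-2$ and $\omega^{-2}=(1-\delta)n$, so \eqref{eq_carving} becomes \eqref{eq_preview}. Suppose now that the experiment is continued only if $\bar Z_{\delta n}>z_0$. The infimum in \eqref{eq_S} is then that of $\RSS+n(\bar Z_n-b)^2-\delta n(z_0-b)_+^2$, which is
\[
S_T^2=(n-1)\hat\sigma^2-\frac{\delta n}{1-\delta}(z_0-\bar Z_n)_+^2.
\]
So the first bound in \eqref{eq_main} improves on the second exactly when the final mean falls back below the threshold. By Proposition~\ref{prop_convex} and Jensen's inequality, the conditional expected length is at most
\[
\frac{\sigma}{\sqrt{(1-\delta)n}}\bigl(t_{n-2}(\alpha_2)-t_{n-2}(\alpha_1)\bigr)\sqrt{\frac{n+1}{n-2}},
\]
whatever $\mu$ and $z_0$ are. An interim rule that also uses the first-stage variance, such as a $t$-test, is covered by \eqref{eq_carving} with $k=\delta n$, provided that the second stage has at least three observations.

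\subsection{Lasso selection with data carving}

Suppose that the Lasso with a fixed penalty is run on the first $n_1$ observations, with $d$ candidate regressors in general position. Its solution depends on these responses only through their projection onto the span of the candidates. Hence $k\le\min(n_1,d)$. Let $X$ consist of the selected regressors, or of any larger set of candidates, and assume that the linear model with design $X$ holds. If the held-out rows of $X$ have rank $p$ and $n-k-p\ge2$, then \eqref{eq_carving} applies to each coefficient.

This is true whether one conditions on the selected model alone or also on the signs. In the latter case $T$ is a polyhedron \citep{Lee16}, and Proposition~\ref{prop_convex} applies to Gaussian errors. If the penalty is chosen by cross-validation within the first stage, \eqref{eq_carving} holds with $k=n_1$.

\section{Discussion}\label{sec_discussion}

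Data carving yields exact conditional coverage together with a tight length bound, with no knowledge of the error variance. Adding Gaussian noise of fixed variance cannot do both.

Our results assume that the linear model holds for both parts of the sample. Some link between the parts is needed: with an unrestricted mean vector, carved intervals can have infinite expected length even for known variance \citep[Proposition~3]{RY23}. We have not treated the unbiased interval with unknown variance, nor found the smallest level at which Theorem~\ref{th_unbiased} holds. Our counterexample for $\nu=1$ concerns levels below $1/3$, so that case remains open at customary levels.

\begin{appendices}

\section{Proof of Theorem~\ref{th_core}}\label{app_core}

We begin by writing the pivot as a mixture over the possible values of $Y_1$. We then state two propositions, deduce the theorem from them, and prove them in turn. The comparison of carving with conditioning on $Y_1$ itself goes back to \citet[Section~3.2]{FST17}, and a mixture representation also underlies \citet{KL24}. The new ingredient is Proposition~\ref{prop_core1}.

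Fix a regular $y$ and put $z=X'y$ and $q=\|y\|^2$. For $v\in\mathbb R^k$ let
\[
\tilde\beta(v)=G^{-1}(z-X_1'v),\qquad m(v)=\tilde\beta_1(v)/\omega,\qquad
D(v)=q-\|v\|^2-\tilde\beta(v)'G\tilde\beta(v).
\]
Note that $D(y_1)=\RSS_2$, and that $D(v)$ may be negative for other $v$. Write $\theta=\mu/\omega$ and $\theta_\alpha=\mu_\alpha(y)/\omega$. Replacing $(z,q)$ by $(z+\xi e_1,q+2\mu\xi)$ turns $D(v)$ into $D(v)+2\xi(\mu-\tilde\beta_1(v))-\omega^2\xi^2$. In terms of $u=\omega\xi$, this is
\[
Q_\theta(u,v)=D(v)+2(\theta-m(v))u-u^2.
\]
Therefore
\begin{equation}\label{eq_N}
1-F_\mu(y)=\frac{N_+(\theta)}{N_+(\theta)+N_-(\theta)},\qquad
N_\pm(\theta)=\int_T\int_{\pm u>0}Q_\theta(u,v)_+^\kappa\,du\,dv.
\end{equation}

For $\alpha\in(0,1)$, set $c=t_\nu(\alpha)/\sqrt\nu$ and $s=c/\sqrt{1+c^2}$. For real numbers $\theta$, $m$ and $D$, put $x=\theta-m$ and $r=\sqrt{(D+x^2)_+}$, and define
\[
\Delta_c(\theta;m,D)=\int_0^{x-sr}(D+2xu-u^2)_+^\kappa\,du.
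\]
Integrals are oriented throughout, so that $\int_0^a=-\int_a^0$. The integrand equals $(r^2-(u-x)^2)_+^\kappa$. If $W$ has density proportional to $(1-w^2)_+^\kappa$, then $\sqrt\nu\,W/\sqrt{1-W^2}$ has Student's distribution with $\nu$ degrees of freedom. So the integrand has the fraction $\alpha$ of its mass to the right of $x-sr$, that is,
\begin{equation}\label{eq_Delta}
\Delta_c(\theta;m,D)=(1-\alpha)\int_0^\infty(D+2xu-u^2)_+^\kappa\,du-\alpha\int_{-\infty}^0(D+2xu-u^2)_+^\kappa\,du.
\end{equation}
Integrating over $T$ and using \eqref{eq_N} and Proposition~\ref{prop_valid}, we find that
\begin{equation}\label{eq_sign}
\int_T\Delta_c(\theta;m(v),D(v))\,dv\quad\text{has the sign of}\quad\theta-\theta_\alpha.
\end{equation}

To see the idea, consider known variance for a moment. The integrand is then a positive multiple of $e^{xu-u^2/2}$; see \eqref{eq_family}. The analogue of $\Delta_c(b+c)$, with $c=\Phi^{-1}(\alpha)$ and $h=b-m$, is $\int_0^he^{cu}e^{hu-u^2/2}\,du$. This increases in $c$ for each $h\neq0$, and integration over $v$ gives \eqref{eq_KL}. With unknown variance the components have different widths, and we compare them after multiplication by a factor that is the same for all of them.

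\begin{proposition}\label{prop_core1}
Let $\kappa\ge0$, $b\in\mathbb R$ and $c>0$. For all real $m$ and $D$ with $D+m^2\le1$,
\[
\Delta_c(b+c;m,D)\ \ge\ \frac{(1-bc)_+}{1+c^2}\,\Delta_0(b;m,D).
\]
\end{proposition}

\begin{proposition}\label{prop_core2}
If $D(v)>0$ for all $v\in T$, then $\theta_\alpha$ lies between the infimum and the supremum of $m(v)+c\sqrt{D(v)}$ over $v\in T$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th_core}]
Fix $\beta^0\in\mathbb R^p$ and put $S^2=\|y-X\beta^0\|^2-\dist(X_1\beta^0,T)^2$. Expanding the squares shows that, for $v\in T$,
\[
D(v)+(\tilde\beta(v)-\beta^0)'G(\tilde\beta(v)-\beta^0)=\|y-X\beta^0\|^2-\|v-X_1\beta^0\|^2\le S^2.
\]
By the Cauchy--Schwarz inequality, $g_1^2\le\omega^2g'Gg$ for all $g\in\mathbb R^p$. With $m^0=\beta_1^0/\omega$ we obtain
\[
D(v)+(m(v)-m^0)^2\le S^2\qquad(v\in T).
\]
Regularity of $y$ implies that $D(v)>0$ for some $v\in T$, so $S>0$. Passing to the variables $u/S$, $(\theta-m^0)/S$, $(m-m^0)/S$ and $D/S^2$ multiplies $N_+$ and $N_-$ by the same constant. In these variables $D+m^2\le1$ on $T$.

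Let $\alpha>1/2$, so that $c>0$, and take $b=\theta_{1/2}$. Integrate the inequality of Proposition~\ref{prop_core1} over $T$. By \eqref{eq_sign} the right-hand side integrates to zero, and a second use of \eqref{eq_sign} gives $\theta_\alpha\le\theta_{1/2}+c$. The reflection $(u,\theta,m)\mapsto(-u,-\theta,-m)$ interchanges $N_+$ and $N_-$ and gives $\theta_\alpha\ge\theta_{1/2}-|c|$ for $\alpha<1/2$. Since $\theta_\alpha$ increases in $\alpha$, we have $|\mu_\alpha(y)-\mu_{1/2}(y)|\le|c|\omega S$ in the original units. Taking the infimum over $\beta^0$ proves \eqref{eq_half}, and \eqref{eq_main} follows.

In case (a), $m$ and $D$ are continuous and $D(y_1)=\RSS_2>0$. By Proposition~\ref{prop_core2}, $\theta_\alpha\to m(y_1)+c\sqrt{\RSS_2}$. The choice $b=G^{-1}X_2'y_2$ in \eqref{eq_S} shows that $S_T^2\to\RSS_2$. This proves (a).

In case (b), $z$ is fixed and $q\to\infty$. Uniformly on $T$, we have $m(v)=O(1)$ and $D(v)=q+O(1)$. Hence $\theta_\alpha=c\sqrt q+O(1)$. Both $\RSS_2$ and $\RSS$ equal $q+O(1)$, which proves (b).
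\end{proof}

\subsection{Proof of Proposition~\ref{prop_core1}}

We drop $m$ and $D$ from the notation. By \eqref{eq_Delta}, $\Delta_c(\theta)$ is nondecreasing in $\theta$. The case $bc>1$ therefore follows from the case $bc=1$, and we assume that $bc\le1$. Put
\[
\theta=b+c,\qquad h=b-m,\qquad x=h+c,\qquad\lambda=\frac{1-bc}{1+c^2}\ge0,
\]
and note that
\begin{equation}\label{eq_lambda}
c\theta=(1-\lambda)(1+c^2).
\end{equation}
The quantity $\Delta_0(b)$ is the integral of $(D+2hu-u^2)_+^\kappa$ from $0$ to $h$.

Suppose first that $D+x^2\le0$, so that $\Delta_c(\theta)=0$. If $h<0$, then $\Delta_0(b)\le0$. If $h\ge0$, then $D+h^2<0$ and $\Delta_0(b)=0$. The claim holds in both cases. From now on, let $r^2=D+x^2>0$. The constraint $D\le1-m^2$ gives
\begin{equation}\label{eq_r}
r^2\le1+\theta^2-2\theta m=1+c^2-b^2+2\theta h\le1+c^2+2\theta h.
\end{equation}

\begin{lemma}\label{le_two}
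We have $sr\le x-\lambda h$. If $h>\lambda x$, then also $s^2r^2\le(1-\lambda^2)(x^2-h^2)$.
\end{lemma}

\begin{proof}
By the arithmetic--geometric mean inequality, \eqref{eq_r} and \eqref{eq_lambda},
\[
sr\le\frac c2\Bigl(1+\frac{r^2}{1+c^2}\Bigr)\le c+\frac{c\theta h}{1+c^2}=c+(1-\lambda)h=x-\lambda h.
\]
The condition $h>\lambda x$ reads $(1-\lambda)h>\lambda c$, which by \eqref{eq_lambda} means $\theta h>\lambda(1+c^2)$. Since $x^2-h^2=c(2h+c)$, we get
\begin{align*}
\frac{(1-\lambda^2)(x^2-h^2)}{s^2}
&=(1+\lambda)\theta(2h+c)
=2\theta h+2\lambda\theta h+(1-\lambda^2)(1+c^2)\\
&\ge2\theta h+(1+\lambda^2)(1+c^2).
\end{align*}
By \eqref{eq_r}, the last expression is at least $r^2$.
\end{proof}

The next lemma extends the first of these inequalities from the point $(h,x)$ to an arc of a hyperbola through that point.

\begin{lemma}\label{le_arc}
Suppose that $h$, $x$, $\eta$ and $w$ are all positive or all negative, that $|\eta|\le|h|$, and that $w^2-\eta^2=x^2-h^2$. Then $sr\le w-\lambda\eta$.
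\end{lemma}

\begin{proof}
Suppose that $h>\lambda x$. In the positive case $\lambda<1$ and $w>\eta>0$. In the negative case $h<x<0$, so $\lambda>1$ and $\eta<w<0$. In both cases $w-\lambda\eta>0$. The claim follows from Lemma~\ref{le_two} and the identity
\[
(w-\lambda\eta)^2=(1-\lambda^2)(w^2-\eta^2)+(\lambda w-\eta)^2.
\]

Suppose now that $h\le\lambda x$. Regard $w$ as a function of $\eta$ along the arc from the given point to $(h,x)$. On this arc $0<w^2\le x^2$, and
\[
\frac{d}{d\eta}(w-\lambda\eta)=\frac\eta w-\lambda,\qquad
\Bigl(\frac\eta w\Bigr)^2=1-\frac{x^2-h^2}{w^2}.
\]
In the positive case $x^2>h^2$, so $\eta/w\le h/x\le\lambda$, while $\eta\le h$. In the negative case $x^2<h^2$, so $\eta/w\ge h/x\ge\lambda$, while $\eta\ge h$. Either way, $w-\lambda\eta$ is smallest at $(h,x)$, where it is at least $sr$ by Lemma~\ref{le_two}.
\end{proof}

We now compare the two integrals level set by level set. Put $a=x-sr$, so that $\lambda h\le a\le x$. For $\zeta\ge0$ let
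\[
J_1=\int_0^a1\{D+2xu-u^2>\zeta\}\,du,\qquad
J_0=\int_0^h1\{D+2hu-u^2>\zeta\}\,du.
\]
It suffices to prove $J_1\ge\lambda J_0$ for every $\zeta\ge0$. Indeed, for $\kappa=0$ the proposition is the case $\zeta=0$. For $\kappa>0$ it follows by integration against $\kappa\zeta^{\kappa-1}d\zeta$.

\emph{Case 1: $\zeta\le D$.} We have $2hu-u^2>0$ strictly between $0$ and $h$, so $J_0=h$. If $a\ge0$, then likewise $J_1=a$, because $a\le x$. If $a<0$, then $J_1\ge a$ trivially. Thus $J_1\ge a\ge\lambda h=\lambda J_0$.

In the remaining cases $\zeta>D$. Put $\eta=\operatorname{sign}(h)\sqrt{(D+h^2-\zeta)_+}$. Then $|\eta|\le|h|$, and the indicator in $J_0$ is that of $|u-h|<|\eta|$. Hence $J_0=\eta$.

\emph{Case 2: $\zeta>D$ and $h\ge0$.} Here $a\ge0$ and $J_1\ge0$, so we may assume that $\eta>0$. Then $x>h>0$, and $w=\sqrt{D+x^2-\zeta}$ lies in $(0,x)$. The indicator in $J_1$ is that of the interval $(x-w,x+w)$. Since $a\le x$, Lemma~\ref{le_arc} gives
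\[
J_1\ge a-(x-w)=w-sr\ge\lambda\eta.
\]

\emph{Case 3: $\zeta>D$ and $h<0$.} Here $J_0\le0$, so we may assume that $J_1<0$. Then $a<0$, and some $u\in(a,0)$ satisfies $2xu-u^2>\zeta-D>0$. This forces $x<0$ and $D+x^2>\zeta$. As $h<x<0$, we also have $\eta<0$. Put $w=-\sqrt{D+x^2-\zeta}$. The indicator in $J_1$ is that of the interval $(x+w,x-w)$, which meets $(a,0)$. Therefore $-J_1\le(x-w)-a=sr-w$, and Lemma~\ref{le_arc} gives $J_1\ge w-sr\ge\lambda\eta$.\qed

\subsection{Proof of Proposition~\ref{prop_core2}}

Let $K$ be the distribution function with density proportional to $(1+x^2)^{-(\nu+1)/2}$, so that $K(c)=\alpha$. If $D>0$, the integrand in \eqref{eq_Delta} has total mass $C_\nu r^{\nu-1}$ for a constant $C_\nu>0$, and the fraction $K(x/\sqrt D)$ of it lies to the right of zero. Hence, for any $\nu\ge1$,
\begin{equation}\label{eq_explicit}
\Delta_c(\theta;m,D)=C_\nu\,(D+x^2)^{(\nu-1)/2}\bigl(K(x/\sqrt D)-K(c)\bigr).
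\end{equation}
This has the sign of $\theta-m-c\sqrt D$, and the claim follows from \eqref{eq_sign}.\qed

\section{Proof of Theorem~\ref{th_unbiased}}

Let $z$ and $\tilde\beta(v)$ be as in Appendix~\ref{app_core}, but now put $\theta=\mu/(\sigma\omega)$ and $U=\omega((X'Y)_1-z_1)/\sigma$. The observed value of $U$ is $0$. Given $Y_1\in T$, the density of $X'Y$ at $z$ is proportional to
\[
e^{\beta'z/\sigma^2}\int_T\exp\Bigl(-\frac{\|v\|^2+\tilde\beta(v)'G\tilde\beta(v)}{2\sigma^2}\Bigr)\,dv.
\]
Replacing $z$ by $z+(\sigma u/\omega)e_1$ shows that the conditional density of $U$ has the form
\begin{equation}\label{eq_family}
f_\theta(u)\ \propto\ \int e^{(\theta+h)u-u^2/2}\,\pi(dh).
\end{equation}
Here $\pi$ is the image under $v\mapsto-\tilde\beta_1(v)/(\sigma\omega)$ of the measure on $T$ whose density is the preceding integrand. This is an exponential family with parameter space $\mathbb R$ and positive densities. In particular, $\mathbb P_\theta(U>0)$ increases strictly and continuously from $0$ to $1$. It equals $1/2$ at $\hat\theta=\hat\mu(y)/(\sigma\omega)$.

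The uniformly most powerful unbiased test of $\theta$ accepts on the finite interval $[C_1(\theta),C_2(\theta)]$ determined by
\begin{equation}\label{eq_moments}
\mathbb E_\theta\bigl[g(U)\bigl(1\{C_1(\theta)\le U\le C_2(\theta)\}-\gamma\bigr)\bigr]=0
\quad\text{for all affine }g,
\end{equation}
and $I_\gamma(y)/(\sigma\omega)$ is the interval of those $\theta$ with $C_1(\theta)\le0\le C_2(\theta)$ \citep[Sections~4.2 and~5.5]{LR05}. The following inequality takes the place of Proposition~\ref{prop_core1}.

\begin{lemma}\label{le_unbiased}
Let $c\ge1$, $\gamma=2\Phi(c)-1$ and $B\ge2c$. For every $h\in\mathbb R$,
\[
\Psi(h):=\int_{\mathbb R}(B-u)\bigl(1\{0\le u\le B\}-\gamma\bigr)e^{(h+c)u-u^2/2}\,du
\ \ge\ B\int_0^he^{hu-u^2/2}\,du.
\]
\end{lemma}

\begin{proof}
The interval $[h,h+2c]$ is symmetric about $h+c$ and has probability $\gamma$ under $N(h+c,1)$. So $\gamma$ may be replaced by the indicator of this interval, which gives
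\[
\Psi(h)=\Bigl(\int_0^h+\int_{h+2c}^B\Bigr)(B-u)e^{cu}\,e^{hu-u^2/2}\,du.
\]
The second integral is nonnegative in either orientation. The function $(B-u)e^{cu}$ equals $B$ at zero and is nondecreasing for $u\le B-1/c$. Since $0<B-c\le B-1/c$, the claim follows for $h\le B-c$.

For $h\ge B-c$, put $x=h+c\ge B$ and
\[
L(x)=e^{-x^2/2}\Psi(h)=\int_0^B(B-u)e^{-(u-x)^2/2}\,du+\gamma\sqrt{2\pi}\,(x-B)\ge0.
\]
Integration by parts yields
\[
L'(x)=Be^{-x^2/2}-\int_0^Be^{-(u-x)^2/2}\,du+\gamma\sqrt{2\pi}\ge Be^{-x^2/2},
\]
because $x\ge B$ and $\gamma\ge1/2$. Hence $e^{-h^2/2}\Psi(h)=e^{ch+c^2/2}L(h+c)$ has derivative at least $Be^{-h^2/2}$. The right-hand side of the claim, multiplied by $e^{-h^2/2}$, is $B\int_0^he^{-u^2/2}\,du$ and has derivative exactly $Be^{-h^2/2}$. The inequality thus extends from $h=B-c$ to all larger $h$.
\end{proof}

We claim that, for every $\theta$,
\begin{equation}\label{eq_median}
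\mathbb P_{\theta-c}\bigl(U>C_1(\theta)\bigr)\le1/2.
\end{equation}
Translating $u$ or $\theta$ preserves the form \eqref{eq_family}, with a shifted and tilted measure $\pi$. We may therefore assume that $\theta=c$ and that the acceptance interval is $[0,B]$. Since $f_c$ is a mixture of normal densities with variance one, $\gamma\le2\Phi(B/2)-1$, and so $B\ge2c$. Now \eqref{eq_moments} with $g(u)=B-u$ and Lemma~\ref{le_unbiased} give
\[
0=\int\Psi(h)\,\pi(dh)\ge B\int\!\!\int_0^he^{hu-u^2/2}\,du\,\pi(dh).
\]
The function $e^{hu-u^2/2}$ has half of its mass to the right of $h$. The double integral is therefore a positive multiple of $\mathbb P_0(U>0)-1/2$, which proves \eqref{eq_median}.

If $\theta$ is accepted, then $C_1(\theta)\le0$. By \eqref{eq_median}, $\mathbb P_{\theta-c}(U>0)\le1/2$, that is, $\theta\le\hat\theta+c$. Reflection gives $\theta\ge\hat\theta-c$.

Finally, let $T$ shrink to $y_1$ and put $h_0=-\tilde\beta_1(y_1)/(\sigma\omega)$. For fixed $\theta$, $f_\theta$ converges to the $N(\theta+h_0,1)$ density in $L^1((1+|u|)\,du)$. Every limit point of $(C_1(\theta),C_2(\theta))$ in $[-\infty,\infty]^2$ then solves \eqref{eq_moments} for this normal law, and so equals $(\theta+h_0-c,\theta+h_0+c)$. Thus each $\theta$ with $|\theta+h_0|<c$ is eventually accepted, and the length tends to $2c\sigma\omega$.\qed

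\section{Remaining proofs}

\begin{proof}[Proof of Proposition~\ref{prop_valid}]
Decompose $y_2$ into its projection onto the columns of $X_2$ and a residual in a space of dimension $\nu$. Polar coordinates in that space show that the image of Lebesgue measure on $T\times\mathbb R^{n-k}$ under $y\mapsto(X'y,\|y\|^2)$ has density proportional to $H$. Given $Y_1\in T$, the pair $(X'Y,\|Y\|^2)$ therefore has density proportional to
\[
\psi\bigl(q-2\beta'z+\|X\beta\|^2\bigr)H(z,q).
\]
In particular, $Y$ is regular almost surely. The first factor is a function of $(z_2,\dots,z_p,q-2\beta_1z_1)$. Conditionally on these variables, the density of $z_1$ is thus proportional to $H$ along the line in \eqref{eq_F} with $\mu=\beta_1$. Uniformity follows from the probability integral transform.

For the last claim we use \eqref{eq_N}. The quadratic part of $Q_\theta(u,v)$ in $(u,v)$ is negative definite, so the set $\{Q_\theta>0\}$ is bounded, locally uniformly in $\theta$. The set $\{Q_\theta=0\}$ is null. By dominated convergence, $N_+$ and $N_-$ are finite and continuous. For each $v$, the inner integral of $N_+$ is nondecreasing in $\theta$. If $D(v)>0$, it is positive, strictly increasing and unbounded. By regularity, such $v$ form a subset of $T$ of positive measure. Hence $N_+$ is positive and increases strictly to infinity. The same holds for $N_-$ as a function of $-\theta$, and the claim follows.
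\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_limits}]
In all three examples $k=p=1$.

(a) Let $X=(1,1,1)'$ and $T=\{v:1<|v|<1+\epsilon\}$. Choose $y$ with $y_1\in T$, $X'y=0$ and $\|y\|^2=\frac32(1+2\epsilon)^2$. Then $\omega^2=1/2$ and $\tilde\beta(v)=-v/2$. On $T$, the quantity $D(v)=\|y\|^2-\frac32v^2$ is positive and $O(\epsilon)$. The weights in \eqref{eq_explicit} are constant for $\nu=1$, so $1-F_\mu(y)$ is the average over $T$ of $K\bigl((\mu+v/2)/(\omega\sqrt{D(v)})\bigr)$. For $|\mu|<1/2$, this tends to $1/2$ as $\epsilon\to0$. The length of the equal-tailed interval with coverage $\gamma$ therefore has lower limit at least $1$. The larger bound in \eqref{eq_main} tends to $\sqrt3\tan(\pi\gamma/2)$, which is less than $1$ for $\gamma<1/3$.

(b) Let $X_1=1$, $\|X_2\|=1$ and $T=(-\epsilon,\epsilon)$. Choose $y_1=0$, $X_2'y_2=0$ and $\|y_2\|=1$. Then $\omega=S_T=\RSS=1$, $m(v)=-v$ and $D(v)=1-2v^2$. Put $\eta=\theta-c+v$. By Taylor expansion, \eqref{eq_explicit} is a positive constant times
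\[
\eta+cv^2+\frac{(\nu-3)c}{2(1+c^2)}\,\eta^2+O(|\eta|^3+|v|^3).
\]
Proposition~\ref{prop_core2} gives $\theta_\alpha-c=O(\epsilon)$. Setting the average of the expansion over $T$ to zero improves this to $O(\epsilon^2)$, and then to
\[
\theta_\alpha=c-\frac{\epsilon^2}{3}\Bigl(c+\frac{(\nu-3)c}{2(1+c^2)}\Bigr)+O(\epsilon^3).
\]
For $\alpha_1=K(1)$ and $\alpha_2=K(2)$, both bounds in \eqref{eq_main} equal $1$, whereas the length is $1+(\nu-23)\epsilon^2/60+O(\epsilon^3)$.

(c) Let $X=(1,1)'$, $\sigma=1$, $T=\{v:2<|v|<2.1\}$ and $y_1+y_2=0$. Then $\omega=1$ and $U=Y_1+Y_2$. The density $f_0$ is symmetric, satisfies $f_0(0)\le\phi(2)$ with $\phi=\Phi'$, and has variance $V\le1+2.1^2=5.41$. For small $\theta>0$, define $B>0$ and $\gamma$ by
\[
\mathbb E_\theta(U\mid0\le U\le B)=\mathbb E_\theta U,\qquad\gamma=\mathbb P_\theta(0\le U\le B).
\]
Such a $B$ exists, because the conditional mean increases continuously from $0$ to a value above $\mathbb E_\theta U>0$. Then $[0,B]$ solves \eqref{eq_moments}, so $\theta\in I_\gamma(y)$. By symmetry, $-\theta\in I_\gamma(y)$. As $\theta\to0$, we have $\mathbb E_\theta U\sim V\theta$, and hence $B\sim2V\theta$, $\gamma\sim2V\theta f_0(0)$ and $c\sim\gamma/(2\phi(0))$. Thus $\theta/c\to\phi(0)/(Vf_0(0))\ge e^2/5.41>1.36$.
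\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_convex}]
Let $g(v)=(\|v-X_1\beta\|^2-\dist(X_1\beta,T)^2)/(2\sigma^2)$ on the closure of $T$, and $g=\infty$ elsewhere. Taking $b=\beta$ in \eqref{eq_S} gives $S_T^2\le\|Y_2-X_2\beta\|^2+2\sigma^2g(Y_1)$. The first term has conditional mean $(n-k)\sigma^2$. It remains to show that $g(Y_1)$ has conditional mean at most $k$, which is a known property of log-concave densities.

The function $g$ is convex and vanishes at some $v_0$, and the conditional density of $Y_1$ is proportional to $e^{-g}$. By convexity,
\[
a^k\int e^{-ag(v)}\,dv=\int e^{-ag(v_0+w/a)}\,dw
\]
is nondecreasing in $a>0$. Its logarithmic derivative at $a=1$ is $k-\mathbb E(g(Y_1)\mid Y_1\in T)$, which is therefore nonnegative.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_randomized}]
We use the standard device of distant parameter values with nearly equal distributions; cf.\ \citet{GH87}. Put $\rho_\sigma^2=\tau^2/(\tau^2+\sigma^2/n)$ and $V=\bar Z_n+R$. Given $V$, the mean $\bar Z_n$ is normal with expectation $\rho_\sigma^2\mu+(1-\rho_\sigma^2)V$ and variance $\rho_\sigma^2\sigma^2/n$. The residuals $Z_i-\bar Z_n$ are independent of $(\bar Z_n,V)$.

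Take $\mu=M/\rho_\sigma^2$ and let $M\to\infty$. Given $E$, the variable $V$ tends to zero in probability. So the joint conditional law of $\bar Z_n-M$ and the residuals converges in total variation to a centered Gaussian law $P_\sigma$. This law is continuous in $\sigma$ in total variation.

Suppose that the infimum is $\gamma>0$. Choose an integer $J>2/\gamma$ and distinct $\sigma_1,\dots,\sigma_J\in\Sigma$ such that each $P_{\sigma_j}$ is within $\gamma/2$ of $P_{\sigma_1}$. With $\mu_j=M/\rho_{\sigma_j}^2$, it follows that
\[
\liminf_{M\to\infty}\sum_{j=1}^J\mathbb P_{\mu_1,\sigma_1}(\mu_j\in I\mid E)\ge J\gamma/2>1.
\]
On the other hand, the distances between the $\mu_j$ diverge, while the conditional law of $\ell(\hat\sigma)$ does not depend on $M$. The conditional probability that $I$ contains two of the $\mu_j$ thus tends to zero. So the upper limit of the sum is at most one, a contradiction.
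\end{proof}

\end{appendices}

\end{document}
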